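# Sharp detection boundaries for large dimensional covariance structure with unknown support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the graph of nonzero entries of a Gaussian covariance matrix has a given structure, when the positions and values of these entries are unknown. Examples are row sparsity, small independent blocks, bandedness in an unknown order, and acyclicity. We assume $p^{o(1)}$ nonzero entries per row and $n,p\to\infty$, with no relation between $n$ and $p$ and no eigenvalue bounds. Take any structure closed under subgraphs and disjoint unions, and any violating pattern of bounded size whose nonzero correlations are at least $n^{-1/2}$ in absolute value. We find the exact exponent of $p$ in the number of copies of the pattern needed for minimax detection. A single two-stage score-type test attains this exponent for all such patterns of a given size. For fixed patterns we obtain the exact constant in the critical sample size $\tau^*\log p$. When $\log p=o(n)$ and $p^{1-o(1)}$ entries must be removed to restore the hypothesis, the critical correlation is $(\sqrt2-1/\sqrt r)\sqrt{\log p/n}$ for testing that each row has at most $r\ge2$ nonzero entries. It is $\sqrt{2\log p/n}$ for bandedness and acyclicity.

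## 1. Introduction

In genomics, imaging and finance the number $p$ of variables is often far larger than the number $n$ of observations. The covariance matrix can then be estimated only under a structural assumption, such as sparsity, block diagonality or bandedness. The assumption seldom comes with the locations of the zeros, so one would like to test it without knowing them. Let $\mathbf x_1,\dots,\mathbf x_n$ be a sample from $N_p(\boldsymbol\mu,\Sigma)$ with both parameters unknown. Let $G(\Sigma)$ be the graph on $\{1,\dots,p\}$ that joins $i\ne j$ when $\Sigma_{ij}\neq0$. For a class $\mathcal P$ of graphs we consider

$$H_0:\ G(\Sigma)\in\mathcal P\qquad\text{against}\qquad H_1:\ G(\Sigma)\notin\mathcal P. \tag{1}$$

The case of prescribed zeros is well understood. Rao's score test [1] was adapted to large dimensions by Schott [2] for independence and by Jiang [3] for $\Sigma=\Sigma_0$. Related $U$-statistics were introduced by Chen, Zhang and Zhong [4], and Cai and Ma [5] proved rate optimality for a statistic of this type. Cai and Jiang [6] and Qiu and Chen [7] tested bandedness in a known order. Exact detection boundaries go back to Ingster [8] and Donoho and Jin [9] for sparse normal means. They were extended to general sparse mixtures in [10], and to prescribed zeros of a precision matrix in [11].

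Less is known when the zeros are not located. Jiao, Wu and Xu [12] found sharp conditions for detecting a hidden pairing, but their null hypothesis is independence. The work closest to (1) is that of Neykov, Lu and Liu [13]. They tested properties such as maximum degree and acyclicity for the graph of a precision matrix, and determined the critical signal $\sqrt{\log p/n}$ up to constants. We know of no exact boundary for hypotheses of this kind. The difficulty is that a null matrix may itself contain of order $p$ correlations of arbitrary strength, and only their arrangement separates it from an alternative.

Our starting point is the observation in [3] that a corrected score test can be used whatever the functional relation between $p$ and $n$. We ask what is possible for (1) with the same freedom. For Gaussian data with $p^{o(1)}$ nonzero covariances per row, and for $\mathcal P$ closed under subgraphs and disjoint unions, we obtain three results.

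First, for a violating pattern of bounded size whose nonzero correlations are at least $n^{-1/2}$ in absolute value, formula (3) below gives the exact exponent of the number of copies needed for detection. The statement is minimax over the rest of the matrix. Second, for a fixed pattern the critical sample size is $\tau^*\log p$ with an exact constant. This constant vanishes only for the independence hypothesis with $p^{1-o(1)}$ violations. Thus the freedom from the dimension seen in [3] extends to no other structure in our class. Finally, when $\log p=o(n)$ we solve the variational problem for row sparsity, block structure, bandedness and acyclicity.

Several ingredients are borrowed. The test combines screening and cleaning [14], a scan over thresholds [9], and signed subgraph counts [15]. The lower bound uses Poissonization and the matching of lower order counts, as in [16, 17], and smoothing in a convolution algebra, as in [18]. The main new step is to hide the unmatched part of a violation among independent blocks that satisfy the null hypothesis.

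Section 2 gives the definitions and two lemmas. Section 3 constructs the test and proves its optimality. Section 4 derives explicit boundaries, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Preliminary

Throughout, $k\ge2$ is fixed, $n,p\to\infty$, and $k\le s=p^{o(1)}$. All covariance matrices are positive definite. The parameter space $\mathcal S$ consists of the $p\times p$ covariance matrices whose graphs have maximum degree at most $s$. Terms $o(1)$ are uniform over the matrices concerned. We write $A_T$ for the principal submatrix of $A$ indexed by $T$.

An alternative $\mathcal A\subset\mathcal S$ is *detectable* if

$$\inf_\phi\Big\{\sup_{\Sigma\in\mathcal S,\ G(\Sigma)\in\mathcal P}\mathrm E\phi+\sup_{\Sigma\in\mathcal A}\mathrm E(1-\phi)\Big\}\to0,$$

and *undetectable* if this quantity tends to 1. The infimum is over all tests, and the suprema also range over $\boldsymbol\mu$.

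### 2.1. Structures and the detection exponent

**Definition 2.1.** A *structure* is a class $\mathcal P$ of finite graphs that contains the one-vertex graph and is closed under isomorphisms, subgraphs and disjoint unions. A covariance matrix $B$ is *admissible* if $G(B)\in\mathcal P$. The number of connected components of $G(B)$ is denoted by $c(B)$.

Fix a structure $\mathcal P$. For covariance matrices of order $j\le k$, put

$$K(C,B)=\tfrac12\{\operatorname{tr}(B^{-1}C)-\log\det(B^{-1}C)-j\},\qquad d(C,B)=\frac{n}{\log p}K(C,B).$$

Here $K$ is the Kullback–Leibler divergence between centred normal laws. If $C$ is a sample covariance matrix, the quadratic approximation of $2nK(C,B)$ is Rao's statistic $\frac n2\operatorname{tr}[(B^{-1}C-I)^2]$.

**Definition 2.2.** For covariance matrices $C$ and $A$ of order $j$, let

$$b(C)=\sup_{B\ \text{admissible}}\{c(B)-d(C,B)\}_+, \tag{2}$$

$$a(A)=\inf_C\{d(C,A)+\tfrac12b(C)\}. \tag{3}$$

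We have $0\le b\le j$ and $0\le a\le j/2$. To interpret (3), note that $m$ copies of $A$ produce about $mp^{-d(C,A)}$ groups of variables with sample covariance near $C$. A null matrix can produce up to about $p^{b(C)}$ such groups. We shall show that detection is possible when the first number exceeds the square root of the second for some $C$, and that this is sharp.

A *violation* of a matrix $\Sigma$ is a set $T$ of at most $k$ indices on which $G(\Sigma)$ induces a connected graph outside $\mathcal P$. A *witness* is defined in the same way, using only the edges whose correlation is at least $n^{-1/2}$ in absolute value. Set

$$W(\Sigma)=\sum_{T\ \text{violation}}p^{-a(\Sigma_T)},\qquad W^\circ(\Sigma)=\sum_{T\ \text{witness}}p^{-a(\Sigma_T)}.$$

### 2.2. Estimates for small sample covariance matrices

Let $\Delta(C,C')$ be the least $t\ge0$ such that $e^{-t}C\preceq C'\preceq e^tC$. This metric is invariant under congruence.

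**Lemma 2.1.** *Let $j\le k$, $\nu\le n$ and $\nu/n\to1$. Let $S=\nu^{-1}\sum_{i\le\nu}\mathbf y_i\mathbf y_i'$ with independent $\mathbf y_i\sim N_j(0,A)$. There is a constant $L=L(k)$ such that the following hold with $\varrho=L/\sqrt n$.*

*(i) If $\Delta(C,C')\le2\varrho$, then $|d(C',B)-d(C,B)|\le o(1)\{1+d(C,B)\}$ for all $B$, and $b(C')=b(C)+o(1)$.*

*(ii) $\mathrm P\{d(S,A)\ge u\}\le p^{-u+o(1)}$ for $u\le k$.*

*(iii) $\mathrm P\{\Delta(S,C)\le\varrho\}\ge p^{-d(C,A)-o(1)}$ whenever $d(C,A)\le k$.*

*(iv) The set $\{C:d(C,A)\le k\}$ is covered by $p^{o(1)}$ balls of radius $2\varrho$ with centres in the set.*

The proof is in Appendix A.1.

### 2.3. Superposition of independent blocks

Regard each variable as a column in $\mathbb R^n$. The finite signed measures on finite multisets of columns form a commutative Banach algebra. Its product is convolution with respect to union of multisets, its norm $\|\cdot\|$ is total variation, and its unit 1 is the point mass at the empty multiset.

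For $\xi=(\xi_i)_{i\in T}\in(\mathbb R^n)^T$, let $[\xi]$ be the point mass at the multiset of its entries. For a finite signed measure $\omega$ on $(\mathbb R^n)^T$, put

$$[\omega]=\int[\xi]\,\omega(d\xi),\qquad D(\omega)=\int\prod_{i\in T}([\xi_i]-1)\,\omega(d\xi).$$

Then $\|D(\omega)\|\le2^{|T|}\|\omega\|$.

Let $\gamma_A$ be the joint law of the columns of $n$ independent $N(0,A)$ observations. The element $\exp\{\lambda([\gamma_A]-1)\}$ is the law of the union of a Poisson($\lambda$) number of independent blocks of type $A$. Expanding products gives

$$[\gamma_A]-1=\sum_{T\ne\emptyset}D(\gamma_{A_T}),\qquad D(\gamma_{A_T})=\sum_{\emptyset\neq U\subset T}(-1)^{|T\setminus U|}([\gamma_{A_U}]-1). \tag{4}$$

**Lemma 2.2.** *Let $B$ have order $j$, let $\lambda>0$, and put $Q_B=\prod_{U\neq\emptyset}\exp\{\lambda([\gamma_{B_U}]-1)\}$. For every $g\in L^2(\gamma_B)$,*

$$\|D(g\gamma_B)\,Q_B\|\le2^j\lambda^{-c(B)/2}\Big(\int g^2\,d\gamma_B\Big)^{1/2}.$$

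The proof is in Appendix A.2.

## 3. The Proposed Testing Statistics

An orthogonal transformation of the sample gives $n-1$ independent $N_p(0,\Sigma)$ vectors $\mathbf y_i$. Reserve $k(k-1)$ disjoint batches of $n_0=\lceil n/\log p\rceil$ vectors, indexed by the ordered pairs $(u,v)$ of distinct elements of $\{1,\dots,k\}$. Let $S$ be the average of $\mathbf y_i\mathbf y_i'$ over the remaining $n(1-o(1))$ vectors.

The first stage screens groups of variables. For $2\le j\le k$ and $\beta\ge0$, let $\mathcal L_{j,\beta}$ be the set of ordered $j$-tuples $t$ of distinct indices with $b(S_t)\le\beta$.

The second stage uses the reserved batches. Let $\mathcal F_j$ be the set of connected graphs on $\{1,\dots,j\}$ that are not in $\mathcal P$, and define

$$\sigma_{uv}(t)=\operatorname{sign}\Big(\sum_{i\in\text{batch }(u,v)}y_{i,t_u}y_{i,t_v}\Big),\qquad \psi(t)=\sum_{F\in\mathcal F_j}\ \prod_{\{u,v\}\in E(F)}\sigma_{uv}(t)\sigma_{vu}(t).$$

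The factor $\sigma_{uv}\sigma_{vu}$ is a split-sample sign version of a squared sample correlation, which is the summand of Rao's statistic for independence. The proposed statistics are

$$U_{j,\beta}=\sum_{t\in\mathcal L_{j,\beta}}\psi(t).$$

Given $\eta>0$, we reject $H_0$ if

$$|\mathcal L_{j,\beta}|>p^{\beta+\eta}\qquad\text{or}\qquad U_{j,\beta}>p^{\beta/2+\eta} \tag{5}$$

for some $2\le j\le k$ and some $\beta\in\eta\mathbb Z\cap[0,k+2\eta]$. The test depends only on $\mathcal P$, $k$ and $\eta$.

**Lemma 3.1.** *Let $\Sigma\in\mathcal S$.*

*(i) $\mathrm E\psi(t)\ge0$, with equality under $H_0$. If the entries of $t$ form a witness, then $\mathrm E\psi(t)\ge p^{-o(1)}$.*

*(ii) For every deterministic set $\mathcal L$ of $j$-tuples, $\operatorname{Var}\sum_{t\in\mathcal L}\psi(t)\le p^{o(1)}|\mathcal L|$.*

*Proof.* (i) The batches are independent, so the term of $F$ has mean $\prod_{\{u,v\}\in E(F)}(\mathrm E\sigma_{uv}(t))^2\ge0$. Let $\rho$ be the correlation of $t_u$ and $t_v$. Conditioning on the first variable gives

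$$\mathrm E\sigma_{uv}(t)=\mathrm E\big\{2\Phi\big(\rho\chi_{n_0}/\sqrt{1-\rho^2}\big)-1\big\}.$$

This is zero if $\rho=0$. If $|\rho|\ge n^{-1/2}$, its absolute value is at least a constant times $(\log p)^{-1/2}$, which proves the claim for witnesses. Under $H_0$, no $F\in\mathcal F_j$ is a subgraph of $G(\Sigma_t)$, so every term has mean zero.

(ii) Consider the subgraph of $G(\Sigma)$ induced by the entries of two tuples $t,t'$. Suppose that one of its components $V$ contains no entry of $t$.

If $V$ contains all of $t'$, then $\psi(t)$ and $\psi(t')$ are independent. Otherwise each $F\in\mathcal F_j$ has an edge $\{u,v\}$ with $t'_u\in V$ and $t'_v\notin V$. Reverse the signs of the variables of $V$ in batch $(u,v)$. This preserves the joint law of the variables involved, leaves $\psi(t)$ unchanged, and reverses the term of $F$ in $\psi(t')$. Hence $\mathrm E\psi(t')=\mathrm E\psi(t)\psi(t')=0$.

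A nonzero covariance therefore requires every entry of $t'$ to lie within graph distance $k$ of $t$. For a given $t$ there are at most $\{k(s+1)^k\}^k=p^{o(1)}$ such tuples. Since $|\psi|\le2^{k^2}$, the bound follows. ∎

**Theorem 3.1.** *Fix $\delta>0$ and take $\eta=\delta/3$. The size of the test (5) over $\{\Sigma\in\mathcal S:G(\Sigma)\in\mathcal P\}$ tends to 0. Its power tends to 1 uniformly over $\{\Sigma\in\mathcal S:W^\circ(\Sigma)\ge p^\delta\}$.*

*Proof.* Under $H_0$ every $\Sigma_t$ is admissible. Hence $t\in\mathcal L_{j,\beta}$ implies $d(S_t,\Sigma_t)\ge c(\Sigma_t)-\beta$. At most $p^{c+o(1)}$ tuples have $c(\Sigma_t)=c$, so Lemma 2.1(ii) gives

$$\mathrm E|\mathcal L_{j,\beta}|\le p^{\beta+o(1)}.$$

The first event in (5) thus has probability at most $p^{-\eta+o(1)}$. On its complement, conditionally on $S$, the statistic $U_{j,\beta}$ has mean zero and variance at most $p^{\beta+\eta+o(1)}$. Chebyshev's inequality bounds the conditional probability of the second event by $p^{-\eta+o(1)}$. There are boundedly many pairs $(j,\beta)$, so the size tends to 0.

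Now suppose that $W^\circ(\Sigma)\ge p^{3\eta}$. For each witness $T$ choose $C_T$ with

$$d(C_T,\Sigma_T)+\tfrac12b(C_T)\le a(\Sigma_T)+1/\log p,$$

and let $\beta_T$ be the least grid point that is at least $b(C_T)+\eta$. List each witness in increasing order. By Lemma 2.1(i) and (iii),

$$\mathrm P(T\in\mathcal L_{|T|,\beta_T})\ge p^{-d(C_T,\Sigma_T)-o(1)}\ge p^{-a(\Sigma_T)+\beta_T/2-\eta-o(1)}.$$

Group the witnesses by $(|T|,\beta_T)$. For some pair $(j,\beta)$, the number $N$ of witnesses in $\mathcal L_{j,\beta}$ satisfies

$$\mathrm EN\ge p^{\beta/2+2\eta-o(1)}.$$

Witnesses are connected, so each one meets or is adjacent to only $p^{o(1)}$ others. Therefore $\operatorname{Var}N\le p^{o(1)}\mathrm EN$, and $N\ge\mathrm EN/2$ with probability tending to 1.

Condition on a value of $S$ for which this holds. If $|\mathcal L_{j,\beta}|>p^{\beta+\eta}$, the test rejects. Otherwise Lemma 3.1 shows that $U_{j,\beta}$ has conditional mean at least $p^{\beta/2+2\eta-o(1)}$ and conditional variance at most $p^{\beta+\eta+o(1)}$. It then exceeds $p^{\beta/2+\eta}$ with probability tending to 1. ∎

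For a covariance matrix $A$ of order at most $k$, let $\mathcal A(A,m)$ be the set of $\Sigma\in\mathcal S$ that contain $A$ as a principal submatrix on $m$ disjoint ordered index sets.

**Theorem 3.2.** *Fix $\delta>0$. Let $A=A_p$ be inadmissible and of order at most $k$, and let $1\le m\le p/(k4^{k+2})$. If $mW(A)\le p^{-\delta}$, then $\mathcal A(A,m)$ is undetectable.*

*Proof.* **Step 1: an admissible background.** Let $T$ be a violation of $A$. By Lemma 2.1(iv), partition $\{C:d(C,A_T)\le k\}$ into $p^{o(1)}$ Borel cells, the $i$th lying within distance $2\varrho$ of a point $C_{T,i}$ of this set. Choose an admissible $B_{T,i}$ with

$$\{c(B_{T,i})-d(C_{T,i},B_{T,i})\}_+\ge b(C_{T,i})-1/\log p. \tag{6}$$

Let $J=p^{o(1)}$ be the total number of pairs $(T,i)$. Put $\lambda=p/(J\log p)=p^{1-o(1)}$ and $Q=\prod_{T,i}Q_{B_{T,i}}$, with the notation of Lemma 2.2. All blocks of $Q$ are admissible, and their expected total number of columns is $o(p)$.

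**Step 2: hiding one violation.** We claim that

$$\|D(\gamma_{A_T})Q\|\le p^{-a(A_T)+o(1)}. \tag{7}$$

Split $\gamma_{A_T}$ according to the sample second moment matrix $S$ of the block. The part with $d(S,A_T)>k$ has mass at most $p^{-k+o(1)}$. This is within the bound (7), since $a(A_T)\le k/2$.

Let $\omega$ be the part belonging to one cell, and write $C=C_{T,i}$ and $B=B_{T,i}$. By Lemma 2.1(i) and (ii),

$$\|D(\omega)Q\|\le2^k\|\omega\|\le p^{-d(C,A_T)+o(1)}. \tag{8}$$

If $d(C,B)<c(B)$, we can do better. The density $g=d\omega/d\gamma_B$ vanishes off the cell, and on the cell

$$g=p^{\,d(S,B)-d(S,A_T)}\le p^{\,d(C,B)-d(C,A_T)+o(1)}.$$

Hence $\int g^2d\gamma_B=\int g\,d\omega\le p^{\,d(C,B)-2d(C,A_T)+o(1)}$. Since $Q$ is the product of $Q_B$ and a probability measure, Lemma 2.2 gives

$$\|D(\omega)Q\|\le p^{-d(C,A_T)-\{c(B)-d(C,B)\}/2+o(1)}. \tag{9}$$

By (6), (8) and (9), each cell contributes at most $p^{-d(C,A_T)-b(C)/2+o(1)}\le p^{-a(A_T)+o(1)}$. Summing over the cells proves (7).

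**Step 3: matching the admissible parts.** Put

$$M=\sum_{T:\ A_T\text{ inadmissible}}D(\gamma_{A_T}).$$

Because $\mathcal P$ is closed under disjoint unions, each such $T$ has a component $T'$ that is a violation. By independence, $D(\gamma_{A_T})$ is the product of $D(\gamma_{A_{T'}})$ and an element of norm at most $2^k$. Thus (7) gives

$$\|MQ\|\le p^{o(1)}W(A). \tag{10}$$

Principal submatrices of admissible matrices are admissible. Therefore (4) shows that

$$M=([\gamma_A]-1)-\sum_U e_U([\gamma_{A_U}]-1),\qquad|e_U|\le2^k,$$

where the sum runs over the nonempty $U$ with $A_U$ admissible. Let $m'=2m+\log p$, and for $0\le\zeta\le1$ define

$$P_\zeta=Q\exp\Big\{m'\zeta([\gamma_A]-1)+m'\sum_U(2^k-\zeta e_U)([\gamma_{A_U}]-1)\Big\}.$$

All intensities are nonnegative, so $P_\zeta$ is the product of $Q$ and a probability measure. Also $dP_\zeta/d\zeta=m'MP_\zeta$. By (10),

$$\|P_1-P_0\|\le m'\|MQ\|\le p^{-\delta+o(1)}. \tag{11}$$

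**Step 4: returning to $p$ variables.** For large $p$, the number of columns under $P_0$ or $P_1$ has mean at most $p/2$ and variance at most $kp/2$. It is therefore at most $p$ with probability tending to 1. In that case add independent $N(0,I_n)$ columns until there are $p$, and arrange all columns in uniformly random order. Otherwise output a fixed array. This operation does not increase total variation.

Given the block counts and the arrangement, the result is a sample from $N_p(0,\Sigma)$. The matrix $\Sigma$ is a permuted block diagonal matrix with blocks of order at most $k$, so it lies in $\mathcal S$. Under $P_0$ all its blocks are admissible, and $H_0$ holds. Under $P_1$ it has a Poisson($m'$) number of blocks equal to $A$, so it lies in $\mathcal A(A,m)$ with probability tending to 1. By (11), the sum of the two maximal error probabilities of any test is at least $1-o(1)$. ∎

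Let $a_*(A)$ be the minimum of $a(A_T)$ over the violations $T$ of $A$. The two theorems give the following boundary.

**Corollary 3.1.** *Let $A=A_p$ be inadmissible and of order at most $k$, with all nonzero correlations at least $n^{-1/2}$ in absolute value. Let $1\le m\le p/(k4^{k+2})$ and fix $\delta>0$. Then $\mathcal A(A,m)$ is detected by the test (5) with $\eta=\delta/3$ if $m\ge p^{a_*(A)+\delta}$. It is undetectable if $m\le p^{a_*(A)-\delta}$.*

*Proof.* We have $W(A)\le2^kp^{-a_*(A)}$, and $W^\circ(\Sigma)\ge mp^{-a_*(A)}$ on $\mathcal A(A,m)$. ∎

For a fixed matrix $A$, the exponent depends on $n$ and $p$ only through $\tau=n/\log p$. Write it as $a_*(A;\tau)$.

**Corollary 3.2.** *Fix an inadmissible $A$ of order at most $k$ and $\alpha\in(0,1]$. Let $m=p^{\alpha+o(1)}\le p/(k4^{k+2})$, and put*

$$\tau^*=\inf\{\tau>0:a_*(A;\tau)<\alpha\}.$$

*Then $\tau^*$ is finite. The alternative $\mathcal A(A,m)$ is detectable if $\liminf n/\log p>\tau^*$ and undetectable if $\limsup n/\log p<\tau^*$. Moreover, $\tau^*=0$ if and only if $\alpha=1$ and $H_0$ is complete independence.*

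The proof is in Appendix A.3.

## 4. Explicit Boundaries and Comparison

In this section $\log p=o(n)$, $\varepsilon=\sqrt{\log p/n}$, and $\theta>0$ is fixed. An *obstruction* is a graph outside $\mathcal P$ all of whose proper subgraphs are in $\mathcal P$. It is necessarily connected. We write $c(H-F)$ for the number of components left when the edge set $F$ is deleted from $H$.

**Proposition 4.1.** *Let $H$ be an obstruction with adjacency matrix $\mathrm{Adj}(H)$, and let $A=I+\theta\varepsilon\,\mathrm{Adj}(H)$. Then $a_*(A)$ converges to*

$$a_H(\theta)=\min_{x\in\mathbb R^{E(H)}}\ \frac12\Big[\sum_e(x_e-\theta)^2+\max_{\emptyset\ne F\subset E(H)}\Big\{c(H-F)-\frac12\sum_{e\in F}x_e^2\Big\}_+\Big]. \tag{12}$$

*If $H$ is a tree with $r$ edges, this equals*

$$a_r(\theta)=\begin{cases}(r+1-r\theta^2)/2,&\theta\le1/\sqrt2,\\[2pt] \frac12+\frac r2(\sqrt2-\theta)^2,&1/\sqrt2\le\theta\le\sqrt2\,(1-\frac1{2r}),\\[2pt] 1-r\theta^2/(4r-2),&\sqrt2\,(1-\frac1{2r})\le\theta\le2-\frac1r,\\[2pt] \frac r2(2-\theta)_+^2,&\theta\ge2-\frac1r.\end{cases} \tag{13}$$

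*If $H$ is a cycle with $r$ edges, it equals $r(1-\theta^2)/2$ for $\theta\le1/\sqrt2$, and $r(\sqrt2-\theta)_+^2/2$ otherwise.*

The proof is in Appendix A.4. For $r=1$, formula (13) is the classical boundary of [8, 9].

We can now drop the assumption that the alternative repeats one pattern. Let $G_\theta(\Sigma)$ be the graph of correlations that are at least $\theta\varepsilon$ in absolute value. Let $\mathcal D(\theta,m)$ be the set of $\Sigma\in\mathcal S$ for which at least $m$ edges must be deleted from $G_\theta(\Sigma)$ to bring it into $\mathcal P$. No upper bound is placed on the correlations.

**Theorem 4.1.** *Let $\log p=o(n)$ and $s\to\infty$. Let $m=p^{\alpha+o(1)}$ with $0<\alpha\le1$ and $m=o(p)$. In each case below, $r$ is fixed, and $\mathcal D(\theta,m)$ is detectable for $\theta>\theta^*$ and undetectable for $\theta<\theta^*$.*

*(a) $H_0$ states that the variables split into independent groups of size at most $r$, where $r\ge1$. Then $\theta^*$ is the solution of $a_r(\theta^*)=\alpha$ in $[0,2]$.*

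*(b) $H_0$ states that each row has at most $r$ nonzero entries, the diagonal included, where $r\ge2$ and $\alpha\ge\frac12+\frac1{4r}$. Then $\theta^*=\sqrt2-\sqrt{(2\alpha-1)/r}$.*

*(c) $H_0$ states that $G(\Sigma)$ is a forest, or states that $\Sigma$ has bandwidth at most $r\ge1$ in some order of the variables, and $\alpha=1$. Then $\theta^*=\sqrt2$.*

The proof is in Appendix A.5.

Table 1 compares the hypotheses at $\alpha=1$. The natural benchmark estimates the graph by thresholding and then inspects it, which succeeds for $\theta>\sqrt2$. The last column is the critical sample size as a fraction of this benchmark.

**Table 1.** Critical correlation $\theta^*\sqrt{\log p/n}$ at $\alpha=1$.

| Null hypothesis | $\theta^*$ | $(\theta^*)^2/2$ |
|---|---|---|
| Complete independence | $0$ | 0 |
| Group size or row sparsity at most 2 | $1/\sqrt2$ | 0.25 |
| Group size or row sparsity at most 3 | $\sqrt2-1/\sqrt3$ | 0.35 |
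| Group size or row sparsity at most 10 | $\sqrt2-1/\sqrt{10}$ | 0.60 |
| Banded in an unknown order | $\sqrt2$ | 1 |
| Forest | $\sqrt2$ | 1 |

Row sparsity and block structure can thus be tested strictly below the benchmark. For bandedness and acyclicity, no test improves on it.

## 5. Conclusion

For sparse Gaussian covariance matrices, formula (3) gives the minimax detection exponent of bounded violations, with nonzero correlations at least $n^{-1/2}$, for every structure closed under subgraphs and disjoint unions. It holds for any joint growth of $n$ and $p$. One test attains it by summing higher order score terms over screened groups of variables.

The results locate the critical number of violations up to a factor $p^{o(1)}$ and do not describe the risk on the boundary. We have not treated non-Gaussian data or graphs of precision matrices. The ranges of $\alpha$ omitted from Theorem 4.1(b) and (c) also remain open.

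## Appendix A. Derivations and Proofs

### A.1. Proof of Lemma 2.1

By the central limit theorem and invariance, we can choose $L$ so that $\mathrm P\{\Delta(S,A)\le\varrho\}\ge1/2$ for all $A$ and all large $n$.

(i) Direct calculation gives

$$K(C',B)=K(C,B)+K(C',C)+\tfrac12\operatorname{tr}\{(B^{-1}-C^{-1})(C'-C)\}.$$

By invariance take $C=I$. Then $K(C',I)=O(\varrho^2)$, and $C'-I$ has operator norm $O(\varrho)$. Each eigenvalue $\ell$ of $B^{-1}$ satisfies

$$\frac{(\ell-1)^2}{2\max(1,\ell)}\le\ell-1-\log\ell\le2K(I,B).$$

Hence $|\ell-1|\le2\sqrt{K(I,B)}+4K(I,B)$. Writing $d=d(C,B)$, we obtain

$$|d(C',B)-d|=O\Big(\frac1{\log p}+\sqrt{\frac d{\log p}}+\frac d{\sqrt n}\Big).$$

Only matrices $B$ with $d(C,B)\le k$ matter in (2), so $b(C')\ge b(C)-o(1)$. The reverse inequality follows by symmetry.

(ii) With respect to the invariant measure $(\det S)^{-(j+1)/2}dS$, the Wishart density [19, Section 3.2] is

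$$\frac{e^{-\nu K(S,A)}}{z(\nu)},\qquad z(\nu)=(2e/\nu)^{j\nu/2}\,\Gamma_j(\nu/2). \tag{14}$$

The normalization holds for every real $\nu>j-1$. By Stirling's formula, $z(\nu)$ is asymptotic to a constant times $\nu^{-j(j+1)/4}$. Hence, for fixed $h\in(0,1)$,

$$\mathrm Ee^{h\nu K(S,A)}=z((1-h)\nu)/z(\nu)=O(1).$$

Apply Markov's inequality and let $h\uparrow1$.

(iii) By (14), the likelihood ratio of $A$ to $C$ is at least $e^{-\nu K(S,A)}\ge p^{-d(S,A)}$. The ball $\Delta(S,C)\le\varrho$ has probability at least $1/2$ under $C$. On it, $d(S,A)=d(C,A)+o(1)$ by (i).

(iv) Take points of the set at mutual distances greater than $2\varrho$. The balls of radius $\varrho$ about them are disjoint. Each has invariant volume at least $z(n)/2$, because the density (14) with $\nu=n$ is at most $1/z(n)$. By (i), all these balls lie in $\{C:d(C,A)\le k+1\}$. This set has volume at most $p^{h(k+1)}z(hn)$ for each fixed $h>0$ and large $n$. The number of points is therefore $O(p^{h(k+1)})$ for every $h>0$. A maximal family gives the cover. ∎

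### A.2. Proof of Lemma 2.2

Let $T_1,\dots,T_c$ be the components of $G(B)$. For each $l$,

$$\prod_{i\in T_l}([\xi_i]-1)=\sum_{\emptyset\ne U_l\subset T_l}(-1)^{|T_l\setminus U_l|}([\xi_{U_l}]-1).$$

The components are independent under $\gamma_B$. Hence $D(g\gamma_B)$ is a signed sum of at most $2^j$ terms

$$E=\int\bar g(\xi_{U_1},\dots,\xi_{U_c})\prod_{l=1}^c([\xi_{U_l}]-1)\prod_{l=1}^c\gamma_{B_{U_l}}(d\xi_{U_l}).$$

Here $\bar g$ is a conditional expectation of $g$, so $\|\bar g\|_2\le\|g\|_2$.

Fix one term. Let $\Pi_1,\dots,\Pi_c$ be independent Poisson processes of blocks with intensities $\lambda\gamma_{B_{U_l}}$. The law $Q'$ of the union of their columns is a factor of $Q_B$, so $\|EQ_B\|\le\|EQ'\|$.

For a Poisson process $\Pi$ of finite intensity $\Lambda$, the Mecke formula [20, Theorem 4.1] gives, for bounded $\varphi$ and $f\in L^2(\Lambda)$,

$$\mathrm E\Big\{\varphi(\Pi)\int f\,d(\Pi-\Lambda)\Big\}=\int f(w)\,\mathrm E\{\varphi(\Pi\cup\{w\})-\varphi(\Pi)\}\,\Lambda(dw).$$

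Apply this to each $\Pi_l$ in turn. It shows that the integral of a bounded function $\varphi$ against $EQ'$ equals $\mathrm E(\varphi Z)$. Here $\varphi$ is evaluated at the union of the columns, and

$$Z=\lambda^{-c}\int\bar g\ d\bigotimes_{l=1}^c(\Pi_l-\lambda\gamma_{B_{U_l}}).$$

The identity $\mathrm E\{\int f\,d(\Pi-\Lambda)\}^2=\int f^2d\Lambda$, used $c$ times, gives $\mathrm EZ^2=\lambda^{-c}\|\bar g\|_2^2$. Thus $\|EQ'\|\le\mathrm E|Z|\le\lambda^{-c/2}\|g\|_2$. ∎

### A.3. Proof of Corollary 3.2

Consider one violation, of size $j$. Write $A$ for its matrix, and write $b_\tau$ and $a_\tau$ for (2) and (3) at $n/\log p=\tau$. The admissible matrices form a closed subset of the positive definite cone, and $K(A,\cdot)$ has compact sublevel sets. Hence

$$\kappa=\inf_{B\text{ admissible}}K(A,B)>0.$$

Taking $C=A$ shows that $a_\tau=0$ for $\tau\ge j/\kappa$. So $\tau^*$ is finite.

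We show that $a_\tau$ decreases strictly until it reaches zero. The infimum in (3) is attained at some $C$, since $b_\tau$ is lower semicontinuous and $K(\cdot,A)$ has compact sublevel sets. For $\tau'>\tau$ put $C'=\{\tau C+(\tau'-\tau)A\}/\tau'$. For every $B$,

$$\tau K(C,B)+(\tau'-\tau)K(A,B)=\tau'K(C',B)+R,$$

where $R=\tau K(C,C')+(\tau'-\tau)K(A,C')\ge0$. Using this identity with $B=A$ and with each admissible $B$ gives

$$a_{\tau'}\le\tau K(C,A)-\tfrac12R+\tfrac12\{b_\tau(C)-(\tau'-\tau)\kappa\}_+\le a_\tau.$$

Equality forces $R=0$ and $b_\tau(C)=0$. Then $C=A$ and $a_\tau=0$.

The minimum over the violations has the same monotonicity. Thus $a_*(A;\tau)>\alpha$ for $\tau<\tau^*$ and $a_*(A;\tau)<\alpha$ for $\tau>\tau^*$. Corollary 3.1 now gives the two detection statements.

For the last claim, take $B=\lambda_{\max}(A)I$. It is admissible, it has $c(B)=j$, and $K(C,B)\le K(C,A)+c_A$ for all $C$ and a constant $c_A$. Hence $a_\tau\ge(j-\tau c_A)/2$. If $\mathcal P$ contains a graph with an edge, every violation has $j\ge3$, so $\tau^*>0$. The same bound gives $\tau^*>0$ when $\alpha<1$. For complete independence there is a violation with $j=2$. Then $a_\tau\le1$ for all $\tau$, and strict monotonicity gives $a_\tau<1$ for all $\tau>0$. ∎

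### A.4. Proof of Proposition 4.1

The only violation of $A$ is its full index set. All matrices that matter in (2) and (3) are $I+O(\varepsilon)$, and for such matrices

$$d(C,B)=\|C-B\|_F^2/(4\varepsilon^2)+o(1).$$

Denote the maximum in (12) by $b_H(x)$.

For the upper bound, let $C$ have unit diagonal, entries $\varepsilon x_e$ on the edges of $H$, and zeros elsewhere. For admissible $B$, the set $F$ of edges of $H$ on which $B$ vanishes is nonempty, and $c(B)\le c(H-F)$. Hence $b(C)\le b_H(x)+o(1)$, and $a(A)\le a_H(\theta)+o(1)$.

For the lower bound, take any $C$ with $d(C,A)\le k$. Put $x_e=C_e/\varepsilon$, and let $Z=\sum C_{ij}^2/(2\varepsilon^2)$, summed over the non-edges $i<j$ of $H$. Then

$$d(C,A)\ge\tfrac12\sum_e(x_e-\theta)^2+Z-o(1).$$

For nonempty $F$, obtain $B$ from $C$ by setting the entries on $F$ and on the non-edges to zero. This matrix is admissible, and $c(B)\ge c(H-F)$. Hence $b(C)\ge b_H(x)-Z-o(1)$. Adding the two bounds with weights 1 and $1/2$ proves (12).

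For a tree, $c(H-F)=|F|+1$. We may take all $x_e\ge0$. The objective is then convex and symmetric in the variables $x_e^2$, so they may be taken equal. This gives

$$a_r(\theta)=\min_{x\ge0}\Big[\frac r2(x-\theta)^2+\frac12\max\Big\{0,\ 2-\frac{x^2}2,\ r+1-\frac{rx^2}2\Big\}\Big]. \tag{15}$$

The derivative is $r(x/2-\theta)$ on $(0,\sqrt2)$, is $r(x-\theta)-x/2$ on $(\sqrt2,2)$, and is $r(x-\theta)$ on $(2,\infty)$. In the four ranges of (13), the minimizers are therefore $2\theta$, $\sqrt2$, $2r\theta/(2r-1)$ and $\max(2,\theta)$. Substitution gives (13).

For a cycle, $c(H-F)=|F|$, so $b_H(x)=\sum_e(1-x_e^2/2)_+$. The problem separates over the edges. The minimizer is $2\theta$ for $\theta\le1/\sqrt2$ and $\max(\sqrt2,\theta)$ otherwise. ∎

### A.5. Proof of Theorem 4.1

**Lower bounds.** If $H$ is an obstruction and $A=I+\theta\varepsilon\,\mathrm{Adj}(H)$, then $\mathcal A(A,m)\subset\mathcal D(\theta,m)$. By Corollary 3.1 and Proposition 4.1, it suffices to find $H$ with $a_H(\theta)>\alpha$.

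In (a) and (b), take the star with $r$ edges and use (13). In (c), for $\theta<\sqrt2$ the exponents of trees and cycles tend to infinity with the number of edges. Every cycle is an obstruction for forests and for bandwidth 1. It remains to find arbitrarily large tree obstructions for bandwidth $r\ge2$.

Let $T_h$ be the complete ternary tree of height $h$, with each edge replaced by a path of $\ell$ edges. In any ordering of its vertices, some gap between consecutive vertices is crossed by at least $h$ edges. This is clear for $h=1$. For $h\ge2$, one of the three copies of $T_{h-1}$ contains neither the first nor the last vertex. The path joining those two vertices avoids that copy and crosses every gap, which completes the induction.

Bandwidth $r$ allows at most $r^2$ edges across a gap. So $T_h$ contains an obstruction when $h>r^2$. A subtree with fewer than $\ell$ edges consists of at most four paths from one vertex. It has bandwidth at most 2, as is seen by interleaving two paths on each side of that vertex. The obstruction therefore has at least $\ell$ edges, and $\ell$ is arbitrary.

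**Upper bounds in (a) and (b).** Take $k=r+1$ and $\Sigma\in\mathcal D(\theta,m)$. Choose a maximal family of disjoint $(r+1)$-sets that are connected in $G_\theta$ in case (a), or that carry a star with $r$ edges in case (b). Deleting all edges that meet these sets brings $G_\theta$ into $\mathcal P$. The family therefore has at least $m/\{(r+1)s\}=p^{\alpha+o(1)}$ members, and each is a witness. By Theorem 3.1, it suffices to bound their exponents by a constant smaller than $\alpha$.

Let $A$ be the covariance matrix of one member. Order its centred variables so that each one after the first has an earlier neighbour in $G_\theta$. Write the successive regressions as

$$X_i=w_i'X_{<i}+v_iZ_i,\qquad q_i^2=w_i'A_{<i}w_i/v_i^2,$$

with independent standard normal $Z_i$. A multiple correlation dominates each simple correlation, so $q_i\ge\theta\varepsilon$ for $i\ge2$.

Fix $x>0$. Let $C$ be the covariance matrix obtained by multiplying $w_i$ by $t_i=\max(1,x\varepsilon/q_i)$ for each $i\ge2$. The chain rule gives

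$$K(C,A)=\sum_{i=2}^{r+1}\frac{(t_i-1)^2\,w_i'C_{<i}w_i}{2v_i^2}.$$

We have $(t_i-1)q_i\le(x-\theta)_+\varepsilon$. By induction on $i$, it follows that $K(C_{<i},A_{<i})=O(\varepsilon^2)$, and hence $\Delta(C_{<i},A_{<i})=o(1)$. Therefore

$$d(C,A)\le\tfrac r2(x-\theta)_+^2+o(1). \tag{16}$$

Under $C$, the mutual information between $X_i$ and $X_{<i}$ is

$$\tfrac12\log\{1+(1+o(1))t_i^2q_i^2\}\ge(1-o(1))x^2\varepsilon^2/2.$$

Let $B$ have components $T_1,\dots,T_c$, ordered by their first elements. Then $K(C,B)$ is at least the sum, over $l\ge2$, of the mutual information under $C$ between $T_l$ and $T_1\cup\dots\cup T_{l-1}$. All predecessors of the first element of $T_l$ lie in earlier components. Hence

$$c(B)-d(C,B)\le1+(c-1)(1-x^2/2)+o(1). \tag{17}$$

In (a), every admissible $B$ has $2\le c\le r+1$. Then (15), (16) and (17) give $a(A)\le a_r(\theta)+o(1)$, and $a_r(\theta)<\alpha$ for $\theta>\theta^*$. In (b), take $x=\sqrt2$. Then $b(C)\le1+o(1)$, so

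$$a(A)\le\tfrac12+\tfrac r2(\sqrt2-\theta)_+^2+o(1).$$

The limit of the right side is below $\alpha$ for $\theta>\theta^*$.

**Upper bound in (c).** Choose $x$ with $\sqrt2<x<\min(\theta,2)$. Let $\widehat G$ join the pairs whose sample correlation is at least $x\varepsilon$ in absolute value. We apply Lemma 2.1(ii) to pairs $t$, with $\nu=n-1$.

If an uncorrelated pair is joined, then $K(S_t,\Sigma_t)\ge-\frac12\log(1-x^2\varepsilon^2)\ge x^2\varepsilon^2/2$. The expected number of such pairs is at most $p^{2-x^2/2+o(1)}=o(m)$.

If an edge of $G_\theta$ is missed, its sample and population correlations differ by at least $(\theta-x)\varepsilon$. When $K(S_t,\Sigma_t)\le1$, this difference is $O(\Delta(S_t,\Sigma_t))=O(\sqrt{K(S_t,\Sigma_t)})$. Hence $d(S_t,\Sigma_t)\ge c_0$ for a constant $c_0\in(0,1)$. The expected number of missed edges is at most $sp^{1-c_0+o(1)}=o(m)$.

Reject when at least $m/2$ edges must be deleted from $\widehat G$ to bring it into $\mathcal P$. Under $H_0$, this number is at most the number of falsely joined pairs. Under the alternative, it is at least $m$ minus the number of missed edges. Both error probabilities tend to 0 by Markov's inequality. ∎
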